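\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\C{\mathcal C}
\def\Z{\mathbb Z}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\I{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Can maximum likelihood always be repaired by a penalty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When maximum likelihood fails, the standard remedies are a sieve or a penalty. We determine whether they always suffice, for an arbitrary dominated model and an arbitrary parameter.
It is shown that the risk of any estimator is matched, at every point of the model, by that of a penalized maximum likelihood estimator, up to a factor logarithmic in the range of the likelihood ratios. On a sample space of $M$ points this factor is of order $\log M$, whereas the known general guarantee for maximum likelihood loses a factor $M$. For i.i.d.\ data and a model with $N$ members, the best penalty multiplies the sample complexity by $\Theta(\log\log N)$ in the worst case, and the best sieve by $\Theta(\log N)$.
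If all members of the model have finite KL divergence from one distribution, then whatever can be estimated consistently can be so estimated by penalized maximum likelihood. Without this condition the answer is negative: there is a compact model on a countable alphabet, with a uniformly consistent estimator, in which every sequence of sieves and penalties is inconsistent.
\end{abstract}

\section{Introduction}
Maximum likelihood can fail in problems that other methods solve easily \citep{Bahadur,LeCam}. The usual response is to maximize the likelihood over a subset of the model, called a sieve \citep{Grenander,Geman}, or to subtract a penalty from its logarithm \citep{Good,BarronCover}. Maximum a posteriori and two-part minimum description length estimators are of this form too. These repairs have succeeded in one model after another, which raises the question of whether they always can. If a parameter can be estimated at all, is there \emph{some} penalty with which maximum likelihood estimates it? If so, how much more data does it need? Many sufficient conditions are known, but to our knowledge both questions have remained open in general.

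We answer both. Some penalty works as soon as the model satisfies a weak integrability condition. The sample size has to be multiplied by the logarithm of the information capacity of the model, and this factor cannot be improved. Without the integrability condition, all penalties may fail.

{\bf\noindent Setup.}
A model is a set $\C$ of probability measures with densities $\mu(x)$, and a parameter is a function $\psi$ from $\C$ to a metric space. Given weights $w:\C\to[0,\infty)$, the penalized maximum likelihood estimator (penalized MLE) of the parameter is $\psi(\hat\mu)$, where
$$
 \hat\mu\in\arg\max_{\mu\in\C}\; w(\mu)\,\mu(x).
$$
The penalty is $-\log w$, and sieves are the weights with values in $\{0,1\}$. The weights may depend on the model, the parameter and the sample size, but not on the data.

{\bf\noindent Motivation.}
The likelihood rewards a measure for fitting all aspects of the data, including those irrelevant to $\psi$. A measure with the wrong value of $\psi$ can therefore win by fitting a nuisance component. To prevent this, one can raise the weights of its competitors. But the competitors are themselves wrong on some other data, where they now win more often. The problem is whether such corrections can be made to end.

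{\bf\noindent The main result.}
Take any estimator $\hat\psi$, and suppose that the metric $d$ is bounded by~$1$ and that all densities in $\C$ are at most $2^k\rho$ for one probability density $\rho$. We construct finitely supported weights such that, for every $\mu\in\C$,
$$
 \E_\mu\, d(\psi(\hat\mu),\psi(\mu))\le 18k\;\E_\mu\, d(\hat\psi,\psi(\mu))+10\cdot2^{-k}.
$$
The bound on the densities only needs to hold with high probability. No independence, topology or entropy condition is imposed on $\C$.

For i.i.d.\ data, a problem that can be solved with $n$ observations is then solved by a penalized MLE with $O(n\log(C_n+2))$ observations, where $C_n$ is the capacity of the $n$-fold model. For finite $\C$ this is $O(n\log\log|\C|)$.

We also prove lower bounds. The factors $\log C_n$ and $\log\log|\C|$ are necessary, and the factor $k$ is necessary up to $\log k$. By combining the hard examples we obtain a single i.i.d.\ model in which no sequence of penalties yields a consistent estimator, although the parameter is just the bias of an observed coin.

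{\bf\noindent Related work.}
The method comes from sequence prediction. \citet{Ryabko17,Ryabko18} shows that any predictor $\rho$ is matched by a discrete mixture of measures from $\C$. He cuts the sample space into slices on which $\mu/\rho$ is roughly constant, and selects slices greedily. That proof bounds the mixture from below by a single one of its terms, so it is in effect a statement about a maximum. This is our starting point, and the slicing and greedy selection are taken from there. In prediction an extra measure can only help. In estimation it can do harm, and the new part of the upper bound is the control of this harm. Our lower bounds show that the number of slices is a real cost.

General risk bounds for sieves and penalties \citep{BarronCover,WongShen,BBM} concern Hellinger-type losses, and need approximation in KL divergence or in a stronger sense. Smooth functionals are treated by \citet{Shen} under regularity conditions. The limitations of this theory motivated estimators that abandon the likelihood \citep{Birge,BBS}. Counterexamples such as those of \citet{Bahadur} and \citet{LeCam} concern the unpenalized estimator; we know of no earlier one that defeats all penalties. For posterior distributions, the question of a generic construction for an arbitrary loss was raised by \citet{HRS}.

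The closest result for arbitrary parameters is that of \citet{ADOS}. If some estimator has accuracy $\epsilon$ with error probability $\delta$ throughout the model, and the sample space has $M$ points, then the plain MLE has accuracy $2\epsilon$ with error probability at most $\delta M$. With a penalty we obtain $O(\delta\log(M/\delta))$. Their application is to the profile of a sample of size $n$, where $M\le e^{3\sqrt n}$. For that case \citet{HanShiragur} improved the bound to $\delta^{1-c}\exp(c'n^{1/3+c})$, while ours is $O(\delta(\sqrt n+\log(1/\delta)))$. Unlike their estimator, ours depends on the parameter being estimated; see \citet{Han} for the limits of estimators that do not.

\section{Setup}\label{s:setup}
Let $\X$ be a measurable space with a $\sigma$-finite measure $\lambda$. A model $\C$ is any set of probability measures on $\X$, each with a fixed finite density $\mu(x)$ with respect to $\lambda$. On countable spaces $\lambda$ is the counting measure. We write $\P_\mu$ and $\E_\mu$ for probability and expectation under $\mu$. Logarithms are binary, except for $\ln$.

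A parameter is any map $\psi$ from $\C$ to a separable metric space with metric $d$. An estimator is a measurable map $\hat\psi$ from $\X$ to that space. Given $w:\C\to[0,\infty)$, a \emph{maximizer} at $x$ is a measure $\hat\mu\in\C$ with
$$
 w(\hat\mu)\hat\mu(x)=\sup_{\mu\in\C}w(\mu)\mu(x)>0 .
$$
Positivity is required because otherwise any rule would be a penalized MLE for $w=0$. If there is no maximizer, the penalized MLE is counted as wrong, with loss~$1$. Ties play no role: the upper bounds hold for the worst maximizer and the lower bounds for the best one.

For $n$ i.i.d.\ observations the same definitions are applied to the product densities $\mu^n$. With $D$ the KL divergence, the \emph{capacity} is
$$
 C_n:=\inf_\rho\sup_{\mu\in\C}D(\mu^n\|\rho),
$$
where $\rho$ ranges over probability densities on $\X^n$. Taking the uniform mixture shows that $C_n\le\log|\C|$. Since $\max(\log t,0)\le t$, the negative part of $\log(\mu/\rho)$ has $\mu$-expectation at most~$1$. Markov's inequality therefore gives
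\begin{equation}\label{eq:tail}
 \P_\mu\bigl(\mu(x)>2^k\rho(x)\bigr)\le \frac{D(\mu\|\rho)+1}{k}.
\end{equation}

\section{Main result}\label{s:main}
The theorem is stated for arbitrary measurable functions $\ell_\mu:\X\to[0,1]$, $\mu\in\C$. One should think of $\ell_\mu(x)$ as the disagreement between $\psi(\mu)$ and the value $\hat\psi(x)$ of a given estimator. For finitely supported weights, let $\hat\ell(x)$ be the largest value of $\ell_{\hat\mu}(x)$ over the maximizers $\hat\mu$ at $x$, and let $\hat\ell(x):=1$ if there are none.

\begin{theorem}\label{th:main}
For any model $\C$, any such functions $\ell_\mu$, any probability density $\rho$ and any integer $k\ge1$, there are weights $w$, with at most $k4^k$ non-zero values, such that every $\mu\in\C$ satisfies
\begin{equation}\label{eq:main}
 \E_\mu\bigl[\hat\ell\;\I\{\mu(x)\le2^k\rho(x)\}\bigr]\le 17k\,\E_\mu\ell_\mu+10\cdot2^{-k}.
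\end{equation}
\end{theorem}

The weights are built one measure at a time. Each $\mu$ cuts the sample space into $2k$ slices, according to the ratio of $\mu$ to the current maximum of the weighted likelihoods. If the current estimator does badly on one of these slices, we add $\mu$ with a weight just large enough to win there. This repairs the slice, but may cause damage wherever $\ell_\mu$ is large. Both effects are proportional to the added weight, and a potential function compares them. When no step is profitable, each slice contributes a constant multiple of $\E_\mu\ell_\mu$ to the risk, and it remains to add up the slices.

\begin{proof}
Put $R_\mu:=\E_\mu\ell_\mu$ and $\gamma:=2^{-k}/k$. We maintain a finite list of pairs $(\mu_j,w_j)$ with $\mu_j\in\C$ and $w_j>0$. It is initially empty, and an empty maximum is~$0$. For $t\in[0,1)$ define
\begin{align*}
 h(x)&:=\max\bigl\{\rho(x),\ \max\nolimits_j w_j\mu_j(x)\bigr\},\\
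 f_t(x)&:=\max\bigl\{\rho(x),\ \max\nolimits_j w_j\mu_j(x)\I\{\ell_{\mu_j}(x)>t\}\bigr\},\\
 g_t(x)&:=\max\nolimits_j w_j\mu_j(x)\I\{\ell_{\mu_j}(x)\le t\}.
\end{align*}
If $h(x)=\rho(x)$, let $u(x):=1$. Otherwise let $u(x)$ be the largest $\ell_{\mu_j}(x)$ among the $j$ with $w_j\mu_j(x)=h(x)$. The potential is
$$
 \Psi:=\int_\X\int_0^1\bigl(2f_t(x)-g_t(x)\bigr)_+\,dt\,d\lambda(x),
$$
and it equals $2$ for the empty list. For $t<u(x)$ we have $f_t(x)=h(x)\ge g_t(x)$. Hence
\begin{equation}\label{eq:pot}
 \bigl(2f_t(x)-g_t(x)\bigr)_+\ge h(x)\ \text{ for }t<u(x),
 \qquad\text{and so}\qquad \int uh\,d\lambda\le\Psi .
\end{equation}

For $\mu\in\C$ and integers $-k<i\le k$, define the slices
$$
 T_{\mu,i}:=\{x:\ 2^{i-1}h(x)<\mu(x)\le2^ih(x)\}.
$$
As long as there are $\mu$ and $i$ with
\begin{equation}\label{eq:step}
 \E_\mu\bigl[(u-\ell_\mu)_+\I_{T_{\mu,i}}\bigr]>8R_\mu+4\gamma,
\end{equation}
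append to the list the pair $(\mu,v)$ with $v:=2^{2-i}$, and recompute $h,f_t,g_t,u$ and the slices.

Let us see how one such step changes the integrand of $\Psi$. Below, $h$, $u$ and $T_{\mu,i}$ are those before the step.
\begin{itemize}
\item If $t<\ell_\mu(x)$, then $g_t(x)$ is unchanged and $f_t(x)$ grows by at most $v\mu(x)$. These pairs $(x,t)$ increase $\Psi$ by at most $2vR_\mu$ in total.
\item If $t\ge\ell_\mu(x)$, then $f_t(x)$ is unchanged and $g_t(x)$ does not decrease, so the integrand does not increase.
\item If moreover $x\in T_{\mu,i}$ and $\ell_\mu(x)\le t<u(x)$, then the new $g_t(x)$ is at least $v\mu(x)>2h(x)\ge2f_t(x)$, so the integrand becomes~$0$. By~\eqref{eq:pot}, it was at least $h(x)\ge v\mu(x)/4$.
\end{itemize}
By~\eqref{eq:step}, the step therefore decreases $\Psi$ by at least
$$
 \frac v4\,(8R_\mu+4\gamma)-2vR_\mu=v\gamma\ge 4^{1-k}/k .
$$
As $\Psi\ge0$, the procedure stops after at most $k4^k/2$ steps, with $\Psi\le2$.

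Let $w(\mu)$ be the largest weight with which $\mu$ occurs in the final list, and $0$ if it does not occur. Then $\hat\ell\le u$. Fix any $\mu\in\C$. Since $h\ge\rho$, the set $\{\mu\le2^k\rho\}$ is covered by the set $\{\mu\le2^{-k}h\}$ together with the $2k$ disjoint slices $T_{\mu,i}$. On the first set, \eqref{eq:pot} gives
$$
 \E_\mu\bigl[u\,\I\{\mu\le2^{-k}h\}\bigr]\le2^{-k}\int uh\,d\lambda\le2\cdot2^{-k}.
$$
On every slice~\eqref{eq:step} fails, so
$$
 \sum_i\E_\mu\bigl[u\,\I_{T_{\mu,i}}\bigr]\le R_\mu+2k(8R_\mu+4\gamma)\le17kR_\mu+8\cdot2^{-k}.
$$
Adding the last two bounds gives~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{c:one}
For any $\C$, $\psi$, $\hat\psi$, $\rho$, $k$ and $\epsilon\ge0$, there is a penalized MLE such that, for every $\mu\in\C$,
\begin{multline}\label{eq:one}
 \P_\mu\bigl(d(\psi(\hat\mu),\psi(\mu))>2\epsilon\bigr)\\
 \le18k\,\P_\mu\bigl(d(\hat\psi,\psi(\mu))>\epsilon\bigr)+10\cdot2^{-k}+\P_\mu\bigl(\mu(x)>2^k\rho(x)\bigr).
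\end{multline}
If $d\le1$, there is also a penalized MLE for which this holds with the first two probabilities replaced by the corresponding expected distances. If $2^k\ge\min\{|\X|,|\C|\}$, then $\rho$ can be chosen so that the last term is~$0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} with $\ell_\mu:=\I\{d(\hat\psi,\psi(\mu))>\epsilon\}$, or with $\ell_\mu:=d(\hat\psi,\psi(\mu))$. In both cases the loss of the penalized MLE under $\mu$ is at most $\hat\ell+\ell_\mu$, by the triangle inequality. For the last claim, take $\rho$ uniform on $\X$, or equal to the uniform mixture of $\C$.
\end{proof}

For example, for $n$ symbols from an alphabet $A$, with arbitrary dependence, one can take $k=\lceil n\log|A|\rceil$. For independent observations, the error probability of the given estimator can first be made exponentially small, which absorbs the factor~$k$.

\begin{corollary}\label{c:iid}
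Let the observations be i.i.d.
\begin{itemize}
\item[(a)] Suppose that $C_n<\infty$ and that, for every $\mu\in\C$, an estimator based on $n$ observations is within $\epsilon$ of $\psi(\mu)$ with probability at least $3/4$. Let $\eta\in(0,1/2)$ and
$$
 m\ge K\,n\log\frac{C_n+2}{\eta},
$$
where $K$ is an absolute constant. Then some penalized MLE based on $m$ observations is within $6\epsilon$ of $\psi(\mu)$ with probability at least $1-\eta$, for every $\mu\in\C$.
\item[(b)] Suppose that there is a probability density $q$ with $D(\mu\|q)<\infty$ for each $\mu\in\C$. If some sequence of estimators converges to $\psi(\mu)$ in probability for every $\mu\in\C$, then some sequence of penalized MLEs converges to $\psi(\mu)$ almost surely for every $\mu\in\C$.
\end{itemize}
\end{corollary}
\begin{proof}
We use the standard median construction for metric spaces \citep{NY,HsuSabato}. Apply the given estimator to $r$ disjoint blocks of data. Around each of the $r$ estimates take the smallest closed ball that contains more than half of them, and let $\tilde\psi$ be the first estimate whose ball has the least radius. If more than half of the estimates are within $\epsilon$ of $\psi(\mu)$, then this radius is at most $2\epsilon$ and the ball contains one of those estimates, so $d(\tilde\psi,\psi(\mu))\le3\epsilon$. If each block is $\epsilon$-accurate with probability at least $3/4$, Hoeffding's inequality shows that this fails with probability at most $e^{-r/8}$.

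(a) Let $r:=\lfloor m/n\rfloor$. Take a density on $\X^n$ from which every $\mu^n$ has divergence at most $C_n+1$, and let $\rho$ be the marginal on $\X^m$ of its $(r+1)$-fold product. Then $D(\mu^m\|\rho)+1\le2r(C_n+2)$. Apply Corollary~\ref{c:one} to $\tilde\psi$, with accuracy $3\epsilon$ and $k:=\lceil e^{r/16}\rceil$. By~\eqref{eq:tail}, the error probability is at most
$$
 \bigl(46+2r(C_n+2)\bigr)e^{-r/16},
$$
which is at most $\eta$ if $K$ is large enough.

(b) Replacing $d$ by $\min\{d,1\}$, assume $d\le1$. With $m$ observations, use $r:=\lfloor\sqrt m\rfloor$ blocks of length $r$. Apply Theorem~\ref{th:main} with $\rho:=q^m$, $k:=m^3$ and
$$
 \ell_\mu:=\exp\bigl(\sqrt r\,(d(\tilde\psi,\psi(\mu))-1)\bigr).
$$
Fix $\mu\in\C$ and $\epsilon\in(0,1/2)$. For all large $m$ we have $\P_\mu(d(\tilde\psi,\psi(\mu))>\epsilon)\le e^{-r/8}$, and therefore $\E_\mu\ell_\mu\le e^{\sqrt r(\epsilon-1)}+e^{-r/8}$. If there is no maximizer, or if some maximizer has $d(\tilde\psi,\psi(\hat\mu))>2\epsilon$, then $\hat\ell>e^{\sqrt r(2\epsilon-1)}$. By \eqref{eq:tail}, \eqref{eq:main} and Markov's inequality, this has probability at most
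$$
 \frac{mD(\mu\|q)+1}{m^3}+17m^3\bigl(e^{-\epsilon\sqrt r}+e^{\sqrt r-r/8}\bigr)+10\cdot2^{-m^3}e^{\sqrt r}.
$$
All these bounds are summable in $m$. By the Borel--Cantelli lemma, almost surely $d(\psi(\hat\mu),\psi(\mu))\le3\epsilon$ for all large $m$.
\end{proof}

\section{Lower bound}\label{s:lb}
We now show that the losses in Section~\ref{s:main} are inherent in maximizing the likelihood. In all the examples $\psi$ takes the values $0$ and~$1$. Let $\beta_0$ and $\beta_1$ be the Bernoulli distributions with means $1/4$ and $3/4$. Call $\C$ a \emph{coin model} if each $\mu\in\C$ is the product of $\beta_{\psi(\mu)}$ and some other distribution. In a coin model, one observation determines $\psi$ with error probability $1/4$, and the majority of $m$ tosses does so with error probability at most $e^{-m/8}$.

\begin{theorem}\label{th:lb}
\begin{itemize}
\item[(a)] For each $\eta\in(0,1)$ there is $K$ such that, for every $\delta\in(0,1/2)$, there is a model with $\log|\X|,\log|\C|\le K\delta^{-1}\log(1/\delta)$ and the following property. Some estimator has error probability $\delta$ under every $\mu\in\C$, while every penalized MLE has error probability at least $1-\delta-\eta$ under some $\mu\in\C$.
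\item[(b)] For every $n$ there is a finite coin model with $\log\log|\C|\le Kn$, where $K$ is an absolute constant, in which every penalized MLE based on $m\le n$ i.i.d.\ observations has error probability at least $0.9$ under some $\mu\in\C$.
\item[(c)] There is a coin model on a countable alphabet, compact in total variation and consisting of strictly positive distributions, with the following property. For every sequence of weights $w_1,w_2,\dots$ there is $\mu\in\C$ under which the penalized MLE based on $w_n$ and $n$ i.i.d.\ observations satisfies
$$
 \limsup_{n\to\infty}\P_\mu(\text{the penalized MLE of $\psi$ is wrong})=1 .
$$
\end{itemize}
\end{theorem}

By part~(a), for models with at most $M$ outcomes and members, the factor $\log M$ of Corollary~\ref{c:one} cannot be reduced below the order $\log M/\log\log M$. By part~(b), and since $C_1\le\log|\C|$, the factors $\log C_n$ and $\log\log|\C|$ given by Corollary~\ref{c:iid}(a) have the right order. By part~(c), the condition in Corollary~\ref{c:iid}(b) cannot be dropped. The failure in~(c) also concerns estimating $\mu$ itself. A wrong coin means an error of at least $1/2$ in total variation, whereas on a compact set of discrete distributions the empirical distribution is uniformly consistent.

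The examples are arranged along a tree whose levels alternate between the two values of $\psi$. Each node imitates the average of its children. To outbid it, the children need at least twice its weight in total, because their likelihood ratios are spread over many slices and a given weight is used efficiently on only one of them. So the total weight doubles from level to level. The leaves are then made to outbid the root, and no choice of weights is left. For this last step we turn a sum into a maximum by dividing its terms by pairwise independent uniform variables, a device known from precision sampling \citep{AKO}.

\begin{lemma}\label{l:tree}
Let $J\ge1$ be an integer, $\eta\in(0,1)$ and $\Lambda\ge2$. There are finite sets $V$ and $Z$, whose elements carry labels $y(\cdot)\in\{0,1\}$, and distributions $G_v,F_v$ on $Z$ for $v\in V$, such that:
\begin{itemize}
\item[(i)] $G_v$ is supported on the letters with label $y(v)$, and $F_v$ on the other letters; both labels occur in $V$;
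\item[(ii)] $\log|V|$ and $\log|Z|$ are at most $K\Lambda\log\Lambda$, where $K$ depends only on $J$ and $\eta$;
\item[(iii)] for every non-zero $w\in[0,\infty)^V$ and every distribution $\pi$ on $\{1,\dots,J\}$ there is $v\in V$ such that, if $j\sim\pi$ and $z\sim G_v^j$, then with probability at least $1-\eta$
\begin{equation}\label{eq:win}
 \max_{u\in V}w_uF_u^j(z)>\Lambda\max_{u\in V}w_uG_u^j(z).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Write $H_N:=\sum_{i\le N}1/i$, and let $\langle t\rangle_N$ be the representative of $t$ modulo $N$ in $\{1,\dots,N\}$. Put $S:=\lceil J^2/\eta\rceil$, $N:=\lceil e^{4\Lambda/\eta}\rceil$ and $B:=1+1/\eta$. Then $H_N\ge4\Lambda/\eta$. Let $L$ be the least odd positive integer with
\begin{equation}\label{eq:depth}
 2^L>\Lambda B\,(2+LS\ln N)^J .
\end{equation}
For fixed $J$ and $\eta$ we have $\ln N=O(\Lambda)$ and $L=O(\log\Lambda)$.

Let $V$ be the tree of depth $L$ in which the children of each internal node are indexed by the functions $\phi:\{1,\dots,S\}\to\Z_N$. The label of a node is the parity of its depth. Each internal node $u$ has its own block of letters $Z_u$, a copy of $\{1,\dots,S\}\times\Z_N$, with label $1-y(u)$. Let $F_u$ be uniform on $Z_u$. For the child $v$ of $u$ indexed by $\phi$, let
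$$
 G_v(s,t):=\frac1{S\,H_N\,\langle t-\phi(s)\rangle_N},\qquad (s,t)\in Z_u .
$$
Number the leaves $l=1,\dots,N^{SL}$, and take a prime $p\in[N^{SL},2N^{SL}]$. Add one more block $Z_\circ:=\Z_p^2$, with label~$0$. For the root $o$, let $G_o$ be uniform on $Z_\circ$. For a leaf $l$, let
$$
 F_l(s,t):=\frac1{p\,H_p\,\langle t-ls\rangle_p},\qquad (s,t)\in Z_\circ .
$$
Let $Z$ be the disjoint union of all the blocks. Since $L$ is odd, (i) holds. Since $|V|\le2N^{SL}$ and $|Z|\le|V|SN+p^2$, (ii) holds.

Suppose that (iii) fails for some $w$ and $\pi$, and let $E$ be the event that~\eqref{eq:win} is false. Thus $E$ has probability greater than $\eta$ for every $v\in V$.

\emph{The weight doubles at each level.} Let $u$ be an internal node with $w_u>0$. Draw a child $v$ of $u$ uniformly, then $j\sim\pi$ and $z\sim G_v^j$, and write $z_i=(s_i,t_i)$. The $s_i$ are independent and uniform, so they are distinct except with probability at most $J^2/(2S)\le\eta/2$. When they are distinct, the $t_i$ are independent and uniform, because the $\phi(s_i)$ are. Hence $E$ has probability greater than $\eta/2$ under the law $\P^*$ given by $j\sim\pi$, $z\sim F_u^j$.

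The only distributions that charge $Z_u$ are $F_u$ and the $G_v$ of the children of $u$. So on $E$ some child $v$ satisfies $\Lambda w_v\prod_{i\le j}R_v(z_i)\ge w_u$, where $R_v:=G_v/F_u$. Under $F_u$, the variable $R_v$ has the law of $N/(H_NU)$ with $U$ uniform on $\{1,\dots,N\}$. It has mean~$1$, and for every $\tau>0$ it is at least $\tau$ with probability at most $1/(H_N\tau)$. Conditioning on $j$ and $z_2,\dots,z_j$, we get
$$
 \P^*\Bigl(\Lambda w_v\prod_{i\le j}R_v(z_i)\ge w_u\Bigr)\le\frac{\Lambda w_v}{H_Nw_u}.
$$
Summing over the children gives $\sum_v w_v\ge\eta H_Nw_u/(2\Lambda)\ge2w_u$. The inequality $\sum_vw_v\ge2w_u$ also holds when $w_u=0$. Since $w\ne0$, the total weight $W$ of the leaves satisfies
\begin{equation}\label{eq:W}
 W>0\qquad\text{and}\qquad W\ge2^Lw_o .
\end{equation}

\emph{The leaves outbid the root.} Let $z\sim G_o^j$. The variables $U_l:=\langle t_1-ls_1\rangle_p$ are uniform and pairwise independent. Consider the events $A_l:=\{U_l\le pBw_l/W\}$. Either one of them is certain, or their probabilities sum to at least $\sum_l(Bw_l/W-1/p)\ge B-1=1/\eta$. By Chebyshev's inequality, in both cases some $A_l$ occurs with probability at least $1-\eta$.

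On $A_l$ we have $w_lF_l(z_1)/G_o(z_1)=w_lp/(H_pU_l)\ge W/(BH_p)$. Also, $F_l/G_o\ge1/H_p$ everywhere on $Z_\circ$, and $1\le H_p\le2+LS\ln N$. So on $A_l$, by \eqref{eq:depth} and~\eqref{eq:W},
$$
 w_l\frac{F_l^j(z)}{G_o^j(z)}\ge\frac W{BH_p^J}>\Lambda\,2^{-L}W\ge\Lambda w_o .
$$
No $G_u$ other than $G_o$ charges $Z_\circ$, so this is~\eqref{eq:win}. Thus $E$ has probability at most $\eta$ for $v=o$, a contradiction.
\end{proof}

The next lemma moves this construction to i.i.d.\ samples of a given size, by making the letters of $Z$ rare.

\begin{lemma}\label{l:iid}
For each $\eta\in(0,1/5)$ there is $K$ such that the following holds for all $n\ge1$ and $\Gamma\ge2$. There are a finite set $V$ with labels $y(v)\in\{0,1\}$, both of which occur, and strictly positive distributions $Q_v$, $v\in V$, on a finite alphabet containing a letter $*$, with
$$
 \log|V|\le K\Gamma\log\Gamma,\qquad Q_v(*)\ge1-K/n .
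$$
For every non-zero $w\in[0,\infty)^V$ there is $v\in V$ such that, with $Q_v^n$-probability greater than $1-5\eta$, the sample $x$ contains a letter other than $*$ and
\begin{equation}\label{eq:win2}
 \max_{u:\,y(u)\ne y(v)}w_uQ_u^n(x)>\Gamma\max_{u:\,y(u)=y(v)}w_uQ_u^n(x).
\end{equation}
\end{lemma}
\begin{proof}
Put $T:=\lceil\ln(1/\eta)\rceil$, $J:=\lceil T/\eta\rceil$, $b:=\eta/n$ and $a:=\min\{T/n,1-b\}$, so that $a/b\le J$. Apply Lemma~\ref{l:tree} with $\Lambda:=\Gamma J^J$. With $\delta_*$ the point mass at a new letter $*$, let
$$
 Q_v:=(1-a-b)\delta_*+aG_v+bF_v .
$$
Let $j$ be the number of observations drawn from $G_v$. Each of the following has probability at most $\eta$: that some observation is drawn from $F_v$; that $j=0$; that $j>J$. Given that none of them happens, $j$ has a law $\pi$ that does not depend on $v$, and the letters other than $*$ form a sample $z\sim G_v^j$. Up to the common factor $(1-a-b)^{n-j}$, the likelihood $Q_u^n(x)$ is then $a^jG_u^j(z)$ if $y(u)=y(v)$, and $b^jF_u^j(z)$ otherwise. As $(a/b)^j\le J^J$, inequality \eqref{eq:win} implies~\eqref{eq:win2}. This proves the claim with probability at least $1-4\eta$, except for positivity.

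For positivity, normalize $w$ to lie in the simplex. For each $w$ we have found $v$ and a finite set of samples, of probability greater than $1-5\eta$, on which~\eqref{eq:win2} holds. These are finitely many strict inequalities, so they persist in a neighbourhood of $(w,(Q_u)_{u\in V})$. The simplex is compact, so one neighbourhood of $(Q_u)_{u\in V}$ works for all $w$. We may therefore mix every $Q_u$ with a sufficiently small amount of the uniform distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
(a) Apply Lemma~\ref{l:tree} with $J=1$ and $\Lambda=1/\delta$. Let $\X:=Z$, $\mu_v:=(1-\delta)G_v+\delta F_v$ and $\psi(\mu_v):=y(v)$. The estimator $\hat\psi(z):=y(z)$ has error probability $\delta$. For $w=0$ there is no maximizer. For other weights take $v$ from the lemma. Under $\mu_v$, with probability at least $1-\delta-\eta$, the observation is drawn from $G_v$ and satisfies~\eqref{eq:win}. Then every maximizer has the wrong label.

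(b) For each $m\le n$, apply Lemma~\ref{l:iid} with sample size $m$, $\eta=1/50$ and $\Gamma=3^m$. Take the resulting alphabets to be disjoint apart from $*$. Let $\C_m$ consist of the measures $\beta_{y(v)}\times Q_v$ of the $m$th construction, and let $\C:=\bigcup_{m\le n}\C_m$. Then $\log\log|\C|=O(n)$.

Fix weights for sample size $m$. Take $v$ from the lemma for their restriction to $\C_m$; if this restriction is zero, take $v$ for any non-zero weights. With probability at least $0.9$ the event of the lemma occurs, and then all measures outside $\C_m$ have likelihood~$0$. If the restriction is zero, there is no maximizer. Otherwise, the coin changes likelihood ratios by a factor of at most $3^m$, so by~\eqref{eq:win2} every maximizer has the wrong label.

(c) For $c=1,2,\dots$, let $\eta_c:=1/(c+5)$, and let $K_c$ be the corresponding constant of Lemma~\ref{l:iid}. Choose $1=n_0<n_1<\cdots$ with $K_c/n_c\le2^{-c}/n_{c-1}$. Then
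\begin{equation}\label{eq:later}
 n_c\sum_{c'>c}K_{c'}/n_{c'}\le2^{-c}.
\end{equation}
We define families $(Q_v)_{v\in V_c}$ by induction on $c$. Let $p_c>0$ be the smallest probability of a point under any of the products $\beta_y\times Q_{v_1}\times\dots\times Q_{v_{c-1}}$, with $y\in\{0,1\}$ and $v_i\in V_i$. The $c$th family is given by Lemma~\ref{l:iid} with $\eta_c$, $n_c$ and $\Gamma_c:=4p_c^{-n_c}$. The model consists of all the products
$$
 \beta_y\times Q_{v_1}\times Q_{v_2}\times\cdots,\qquad y\in\{0,1\},\quad v_c\in V_c,\quad y(v_c)=y\ \text{ for all }c,
$$
and $\psi$ is the label $y$. Since $\sum_cK_c/n_c<\infty$, these measures are concentrated on the countable set of sequences with finitely many letters other than $*$, and are positive on it. For the same reason they depend continuously, in total variation, on $(y,v_1,v_2,\dots)$. Hence the model is compact.

Fix $c$, and consider $n_c$ observations. Let $E_c$ be the event that all their coordinates after the $c$th equal $*$. By~\eqref{eq:later}, it has probability at least $1-2^{-c}\ge1/2$ under every member of the model. Let $x$ be the sample of $c$th coordinates. On $E_c$, the likelihood of any member whose $c$th component is $u$ lies between
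\begin{equation}\label{eq:between}
 \tfrac12\,p_c^{n_c}\,Q_u^{n_c}(x)\qquad\text{and}\qquad Q_u^{n_c}(x).
\end{equation}
Let $\bar w_u$ be the supremum of $w_{n_c}$ over these members.

If all the $\bar w_u$ are zero, or one of them is infinite, then there is no maximizer on $E_c$; choose $v_c^*\in V_c$ arbitrarily. Otherwise, take $v_c^*$ from Lemma~\ref{l:iid} for the weights $\bar w$. When $E_c$ and~\eqref{eq:win2} hold, \eqref{eq:between} and the choice of $\Gamma_c$ show that the supremum of the weighted likelihood over the label $1-y(v_c^*)$ is more than twice the supremum over the label $y(v_c^*)$. In both cases, under every member with $c$th component $v_c^*$, the penalized MLE at time $n_c$ is wrong with probability at least $1-5\eta_c-2^{-c}$.

Some label $y$ equals $y(v_c^*)$ for infinitely many $c$. Take $\mu$ with this label and with the component $v_c^*$ at all such $c$. Along the corresponding times $n_c$, the error probability tends to~$1$.
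\end{proof}

The proof of~(c) also excludes measures that come within a factor $2$ of the supremum, so approximate maximization does not help.

It remains to compare penalties with sieves. For a finite model, in the situation of Corollary~\ref{c:iid}(a), the plain MLE needs $O(n\log(|\C|/\eta))$ observations, by a classical argument. If $d(\psi(\mu),\psi(\mu'))>2\epsilon$, then the laws of $n$ observations are at total variation distance at least $1/2$, so their Hellinger affinity is at most $\sqrt3/2$. Thus, under $\mu$, the likelihood of $\mu'$ on $m$ observations reaches that of $\mu$ with probability at most $(\sqrt3/2)^{\lfloor m/n\rfloor}$, and a union bound applies. In the worst case no sieve improves on this order.

\begin{proposition}\label{p:sieve}
For every $n$ there is a coin model with $4^n+1$ members in which every sieve MLE based on $m\le n$ observations has error probability at least $1/2$ under some member.
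\end{proposition}
\begin{proof}
Besides the coin, an observation has $4^n$ independent coordinates with values in $\{1,2,3,4\}$. Under $\mu_0$ the coin is $\beta_0$ and all coordinates are uniform. Under $\mu_j$, $1\le j\le4^n$, the coin is $\beta_1$, the $j$th coordinate equals~$1$, and the others are uniform. The ratio $\mu_j^m/\mu_0^m$ is at least $(4/3)^m$ if the $j$th coordinate equals $1$ in all $m$ observations, and is $0$ otherwise.

Let $A$ be the event that this ratio is positive for some $\mu_j$, $j\ge1$, in the sieve. The estimator outputs $1$ exactly on $A$. If some $\mu_j$ with $j\ge1$ is missing from the sieve, then $A$ has the same probability under $\mu_0$ and $\mu_j$, so one of the two error probabilities is at least $1/2$. Otherwise $\P_{\mu_0}(A)\ge1-(1-4^{-n})^{4^n}>1/2$.
\end{proof}

\section{Conclusion and future work}\label{s:co}
Maximum likelihood cannot always be repaired by a sieve or a penalty. For i.i.d.\ data a penalty restores consistency whenever the model has finite divergence from one distribution, and its worst-case cost in sample size is the logarithm of the capacity. For finite models this cost is of order $\log\log|\C|$, against $\log|\C|$ for sieves. Several questions remain.

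{\noindent\bf The exact factor for dependent data.}
The bounds on the i.i.d.\ sample size match up to constants, but those for a single general experiment do not. With $M$ outcomes, the worst-case factor by which the error probability grows lies between $\log M/\log\log M$ and $\log M$, up to constants and the additive term in~\eqref{eq:one}. The gap comes from the depth of the tree in Lemma~\ref{l:tree}, and we do not know which bound is right.

{\noindent\bf Further generalizations.}
Our weights depend on the sample size, and it would be useful to know when one penalty can serve all sample sizes. The condition of Corollary~\ref{c:iid}(b) is sufficient, but we have not characterized the models in which some penalty is consistent. Finally, the construction starts from a good estimator and may select exponentially many measures. Finding comparable penalties directly from the model, in a form that can be maximized efficiently, is the main obstacle to using them.

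\end{document}
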